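# Condorcet-Consistent Ranking Losses Weight the Bottom

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Weighted Soft Condorcet Optimization charges extra for disagreements near the top of a vote. In exchange, it gives up the guarantee that a Condorcet winner is ranked first.

**Objectives and Research Questions:** We ask whether some other way of emphasizing the top would keep the guarantee, and which ranking losses have the guarantee at all.

**Methods:** We consider every loss that is summed over votes, treats agents symmetrically, and reproduces a single complete vote. We analyze these losses by an induction that deletes an agent tied with all the others.

**Results:** A Condorcet-consistent loss must be a weighted count of pairwise disagreements in which the weight depends only on the pair's lower position in the output. The weights can never decrease towards the bottom. We give an exact criterion for which weights work. It holds for all nondecreasing log-concave weights, and it holds for all nondecreasing weights precisely when there are at most five agents. The same induction characterizes Kemeny-Young by the ordinary Condorcet winner and loser criteria, without assuming that the rule minimizes a loss.

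**Conclusions:** No top-weighted loss keeps the guarantee. A continuum of bottom-weighted losses does, including those built from the reciprocals of Vigna's three weighting functions.

## KEYWORDS

rank aggregation; Condorcet consistency; weighted Kendall-tau distance

## 1 INTRODUCTION

Soft Condorcet Optimization (SCO) [10] ranks agents by minimizing a smoothed sum of Kendall-tau distances. Since evaluators care most about the leading agents, Koivula [8] proposes to weight the disagreements using Vigna's top-heavy functions [14]. Koivula also finds that, within this family, only constant weights always put a Condorcet winner first.

That family rests on particular choices. The loss is a sum over pairs, and each weight is read from the pair's positions in the vote. One could instead use positions in the output, let weights depend on the whole permutation [9], or use a weighted footrule, as suggested in [8]. Does any such loss emphasize the top and keep the guarantee?

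We answer this by determining all losses that have the guarantee. Our contributions are these:

1. We classify the Condorcet-consistent losses, for complete and incomplete votes (Theorem 1). None is top-weighted, and Kendall-tau is the only distance among them. The classification also applies to soft losses at low temperature.
2. We identify explicit weights that work (Theorem 2). Geometric weights give Condorcet-consistent rules that run from Kemeny-Young to Baldwin's elimination rule.
3. We show that, under standard axioms, ranking Condorcet winners first and Condorcet losers last forces Kemeny-Young (Theorem 3). The winner criterion alone does not.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Ranking Losses

Let $\mathcal A$ be a set of $m\ge3$ agents. A *ranking* $\pi$ lists them as $\pi[0],\dots,\pi[m-1]$, best first. A *vote* ranks a subset of $\mathcal A$. We fix a set $\mathcal V$ of allowed votes that contains all complete rankings and is closed under renaming agents. It may consist of the complete rankings alone. A *profile* is a nonzero vector $x\in\mathbb N^{\mathcal V}$ of vote counts.

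Let $M_v(a,b)$ be $1$ if $v$ ranks $a$ above $b$, $-1$ if it ranks $b$ above $a$, and $0$ otherwise. The *margin matrix* of $x$ is $M_x=\sum_v x_vM_v$. Agent $c$ is a *Condorcet winner* if $M_x(c,b)>0$ for all $b\ne c$, and a *Condorcet loser* if all these margins are negative.

Write $e_{ab}$ for the skew-symmetric matrix whose only nonzero entries are $e_{ab}(a,b)=1$ and $e_{ab}(b,a)=-1$. The votes $(a,b,c_1,\dots,c_{m-2})$ and $(c_{m-2},\dots,c_1,a,b)$ together have margin matrix $2e_{ab}$ [13]. Hence margin matrices span all skew-symmetric matrices.

A *loss* is any real function $\ell(v,\pi)$ with two properties:

- **Neutrality:** $\ell(\gamma v,\gamma\pi)=\ell(v,\pi)$ for every permutation $\gamma$ of $\mathcal A$.
- **Faithfulness:** $\ell(v,v)<\ell(v,\pi)$ whenever $v$ is complete and $\pi\neq v$.

The total loss is $L(x,\pi)=\sum_v x_v\ell(v,\pi)$. We call $\ell$ *Condorcet-consistent* if, on every profile with a Condorcet winner, every minimizer of $L$ ranks that agent first. Two losses are *equivalent* if their difference depends only on $v$.

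### 2.2 Earlier Characterizations

Conitzer, Rognlie, and Xia [4] introduced the minimizers of neutral losses as a class of voting rules. Condorcet properties have since been examined within particular families, including setwise Kendall distances [7], weighted top-difference distances [1], and weighted SCO [8]. Rules that weight pairs by their positions in the vote are the bivariate scoring rules axiomatized by Lederer [11].

The closest general result is due to Young and Levenglick [16]. A *social preference function* $F$ maps profiles of complete votes to nonempty sets of rankings. It is anonymous by our definition of profiles. We call it

- *neutral* if $F(\gamma x)=\gamma F(x)$;
- *reinforcing* if $F(x+y)=F(x)\cap F(y)$ whenever this intersection is nonempty;
- *continuous* if for all $x,y$ there is a positive integer $n$ with $F(nx+y)\subseteq F(x)$;
- *faithful* if $F(v)=\{v\}$ for each single vote $v$.

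We use their theorem in the following form.

**Young–Levenglick Theorem.** *Let $F$ be neutral and reinforcing. Suppose that whenever $\pi\in F(x)$ has $a$ immediately above $b$, we have $M_x(a,b)\ge0$, and that if $M_x(a,b)=0$ then swapping $a$ and $b$ gives another member of $F(x)$. Then $F$ is Kemeny-Young.*

Their Condorcet axiom constrains adjacent agents and ties, so it does not settle what the ordinary winner criterion allows.

The form of the losses we find is known. Read from the other end, they are the generalized Kendall distances of Fligner and Verducci [6], which also appear as the weighted Kemeny utilities of Aziz, Lederer, and Sharara [2]. Their minimizers belong to the bottom-score rules mentioned by Lederer [12, Remark 1]. To our knowledge, it has not been shown that the winner criterion forces this form, or which weights satisfy the criterion.

## 3 MOTIVATION

Suppose a ranking leaves the Condorcet winner in a low position, and we move that agent to the top. The winner's own comparisons all improve. However, every agent it passes moves down one place.

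If agreement with the voters earns less at lower positions, these displaced agents lose credit for their comparisons with each other. That loss can outweigh the winner's gain when its margins are narrow. This suggests that protecting the winner calls for weights that grow towards the bottom.

## 4 BOTTOM-WEIGHTED LOSSES

For positive weights $g=(g_1,\dots,g_{m-1})$, define

$$\ell_g(v,\pi)=\sum_{i<j}g_j\,\frac{1-M_v(\pi[i],\pi[j])}{2}.\tag{1}$$

A disagreement costs $g_j$, where $j$ is the lower of the two output positions. A pair that the vote does not compare costs half as much. Minimizing the total loss amounts to maximizing $G_g(M_x,\pi)$, where

$$G_g(M,\pi)=\sum_{j\ge1} g_jB_j,\qquad B_j=\sum_{i<j}M(\pi[i],\pi[j]).\tag{2}$$

We will often use the fact that reordering the agents above position $j$ does not change $B_j$.

> **Example 1 (A Rule Other Than Kemeny-Young).** Take seven votes $a\succ b\succ c$, two votes $b\succ c\succ a$, and six votes $c\succ a\succ b$. Then $M(a,b)=11$, $M(b,c)=3$, and $M(c,a)=1$. Kemeny-Young returns $(a,b,c)$.
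>
> With $g=(1,2)$, the ranking $(c,a,b)$ scores $1+2(11-3)=17$. Both $(a,b,c)$ and $(a,c,b)$ score $15$, and the other rankings have negative scores. The two rules therefore choose different winners. Both are Condorcet-consistent, by Theorems 1 and 2.

Let $\mathrm{Opt}_g(M)=\max_\pi G_g(M,\pi)$. For weight vectors $h,h'$ of length $j-1$, write $h\preceq h'$ if $\mathrm{Opt}_h(M)\le\mathrm{Opt}_{h'}(M)$ for every real skew-symmetric $M$ on $j$ agents. We call a positive vector $g$ *admissible* if

$$(g_1,\dots,g_{j-1})\preceq(g_2,\dots,g_j)\qquad\text{for }2\le j\le m-1.\tag{3}$$

This is a finite test. By symmetry and the separating hyperplane theorem, $h\preceq h'$ holds exactly when one linear function $G_h(\cdot,\pi_0)$ is a convex combination of the $j!$ functions $G_{h'}(\cdot,\pi)$.

### 4.1 Deleting an Agent

For the induction, we allow any $m\ge1$ and regard rankings as bijections from an unordered set of positions to $\mathcal A$.

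Let $V$ be a finite-dimensional vector space over $\mathbb Q$ or $\mathbb R$ on which the permutations of $\mathcal A$ act linearly. Let $x\mapsto M_x$ be a linear map from $V$ onto the skew-symmetric matrices that commutes with this action. A *rule* assigns a nonempty set $f(x)$ of rankings to each $x\in V$, subject to three conditions:

- **(R1)** $f(\gamma x)=\gamma f(x)$, and $f(tx)=f(x)$ for $t>0$.
- **(R2)** $f(x+y)=f(x)\cap f(y)$ whenever this intersection is nonempty.
- **(R3)** For all $x,y$, we have $f(x+ty)\subseteq f(x)$ for all sufficiently small $t>0$.

By (R1), $f(0)$ contains every ranking. Maximizing or minimizing a neutral family of linear functions always gives a rule.

We call $p$ a *winner position* if $\pi[p]=c$ whenever $\pi\in f(x)$ and $x$ has Condorcet winner $c$. A *loser position* is defined in the same way. Given a winner position $p$ and an agent $d$, put

$$V_d=\{x: M_x(d,a)=0\text{ for all }a\},\qquad f_d(x)=\{\pi\in f(x):\pi[p]=d\}\quad(x\in V_d).$$

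We regard the members of $f_d(x)$ as rankings of $\mathcal A\setminus\{d\}$.

Induction through an agent tied with everyone goes back to [16], whose axiom allows that agent to be placed anywhere. We know only that it can be placed at $p$. The next lemma shows that this suffices.

**Lemma 1 (Deletion).** *If $m\ge2$ and $f$ has a winner position, then $f_d$ is a rule and has a winner position.*

*Proof.* Choose $\xi\in V$ with $M_\xi(d,a)=1$ for all $a\ne d$. For $x\in V_d$ and $t>0$, the Condorcet winner of $x+t\xi$ is $d$. Thus $f_d(x)$ is nonempty by (R3). Conditions (R1)–(R3) are inherited from $f$.

Suppose $x,y\in V_d$ have Condorcet winners $c,c'$ within $\mathcal A\setminus\{d\}$, and $\pi\in f_d(x)\cap f_d(y)$. We claim that $c=c'$.

Among all $z\in V_d$ with $\pi\in f(z)$, choose one with $|f(z)|$ smallest. For $t>0$, the set $f(x+tz)=f(x)\cap f(z)$ contains $\pi$, so it equals $f(z)$ by minimality. The same holds for $y$. Adding a small multiple of $z$ preserves $c$ and $c'$, so we may assume $f(x)=f(y)$.

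For small $t>0$, (R3) now gives $f(x-t\xi)\subseteq f(y)$ and $f(y-t\xi)\subseteq f(x)$. By (R2),

$$f(x-t\xi)=f(x+y-t\xi)=f(y-t\xi).$$

On the full set $\mathcal A$, the Condorcet winner of $x-t\xi$ is $c$ and that of $y-t\xi$ is $c'$. Looking at position $p$ proves the claim.

Now fix $x_0\in V_d$ with a Condorcet winner within $\mathcal A\setminus\{d\}$, and fix $\pi_0\in f_d(x_0)$. Let $q$ be that agent's position in $\pi_0$. Take any $y\in V_d$ with such a winner $c'$, and any $\pi\in f_d(y)$. The permutation $\gamma$ with $\gamma\pi_0=\pi$ fixes $d$. The claim applied to $\gamma x_0$ and $y$ gives $c'=\pi[q]$. So $q$ is a winner position of $f_d$. □

**Lemma 2 (Margins suffice).** *If a rule $f$ has a winner position, then*

*(i) $f(x)$ depends only on $M_x$;*

*(ii) for every $\pi$ there is an $x$ with $f(x)=\{\pi\}$.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. By Lemma 1, both statements hold for each $f_d$.

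If $M_w=0$, then $w\in V_d$ and $f_d(w)=f_d(0)$ for every $d$. So $f(w)$ contains every ranking, and (R2) gives $f(x+w)=f(x)$. This proves (i).

For (ii), take $d=\pi[p]$ and $x\in V_d$ with $f_d(x)=\{\pi\}$. With $\xi$ as in Lemma 1, we get $f(x+t\xi)=\{\pi\}$ for small $t>0$. □

**Lemma 3 (Shape of the weights).** *Let $u(i,j)=-u(j,i)$ be real numbers indexed by positions, and let*

$$S_\pi(M)=\sum_{\{i,j\}}u(i,j)\,M(\pi[i],\pi[j]).$$

*Suppose that maximizing $S_\pi$ on real skew-symmetric matrices gives a rule with winner position $p$. Then the positions can be numbered $0,\dots,m-1$, with $p=0$, so that $u(i,j)=g_j$ for all $i<j$, where $g$ is positive.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. The rule $f_d$ maximizes the score obtained by deleting position $p$ from $u$. By Lemma 1 and induction, we can number the other positions $1,\dots,m-1$ so that $u(i,j)=g_j>0$ for $1\le i<j$. It remains to determine $h_j=u(0,j)$.

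Let $\pi=(d,a_1,\dots,a_{m-1})$ and $M^\circ=\sum_{1\le i<j}e_{a_ia_j}$. Choose an open ball $U$ around $M^\circ$ on which $\pi$ strictly outscores all other rankings headed by $d$, and on which $M(a_1,a_j)>0$ for $j\ge2$. Let $H$ be the hyperplane $M(d,a_1)=0$, and put

$$U'=\{M\in U\cap H: M(d,a_j)>0\text{ for all }j\ge2\}.$$

At a point of $U'$, raising $M(d,a_1)$ slightly makes $d$ the Condorcet winner, and lowering it makes $a_1$ the Condorcet winner. By (R3), both $\pi$ and some ranking headed by $a_1$ are optimal at that point.

The set $U'$ is nonempty and open in $H$, so finitely many proper subspaces of $H$ cannot cover it. Hence a single ranking $\sigma$ headed by $a_1$ has $S_\sigma=S_\pi$ throughout $H$. That is,

$$S_\pi(M)-S_\sigma(M)=\alpha\,M(d,a_1).\tag{4}$$

Here $\alpha>0$, because after raising $M(d,a_1)$ slightly, $\pi$ is optimal and $\sigma$ is not.

By (4), the two scores have equal coefficients on every pair except $\{d,a_1\}$. For $2\le i<j$, the coefficient of $M(a_i,a_j)$ is positive, and neither agent heads $\sigma$. So $\sigma$ has $a_i$ above $a_j$. Consequently

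$$\sigma=(a_1,\dots,a_r,d,a_{r+1},\dots,a_{m-1})\quad\text{for some }r\ge1.$$

If $r\ge2$, comparing coefficients on $(d,a_2)$ gives $h_2=-g_r$. There are then two cases:

- If $r\ge3$, the pair $(a_1,a_3)$ gives $h_2=g_3>0$, a contradiction.
- If $r=2$, the pair $(a_1,a_2)$ gives $h_1=g_2$. Then $\alpha=h_1+h_2=0$, again a contradiction.

Thus $r=1$. The pairs $(d,a_j)$ give $h_j=g_j$ for $j\ge2$, and $\alpha=2h_1$ shows that $g_1:=h_1$ is positive. □

### 4.2 Theoretical Properties

**Theorem 1 (Classification).** *A loss is Condorcet-consistent if and only if it is equivalent to $\ell_g$ for an admissible $g$. Every admissible $g$ satisfies*

$$0<g_1\le g_2\le\dots\le g_{m-1}.$$

*Proof.* **Step 1: The form of the loss.** Let $\ell$ be Condorcet-consistent. For $x\in\mathbb R^{\mathcal V}$, let $f(x)$ be the set of minimizers of $L(x,\cdot)$. We first check that $0$ is a winner position of this rule.

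Suppose $x$ has Condorcet winner $c$ and $\pi\in f(x)$. By faithfulness, adding a small multiple of the vote $\pi$ makes $\pi$ the unique minimizer while keeping $c$ the winner. Both facts persist at a nearby rational point. Clear denominators and add enough copies of the profile containing each allowed vote once. That profile has zero margins and gives all rankings equal loss. We obtain an actual profile with Condorcet winner $c$ and unique minimizer $\pi$, so $\pi[0]=c$.

By Lemma 2, all rankings have equal loss when $M_x=0$. Therefore

$$S_\pi=\frac1{m!}\sum_\sigma L(x,\sigma)-L(x,\pi)$$

is a linear function of $M_x$. By neutrality it has the form in Lemma 3. So, after a renumbering of positions, $S_\pi=\frac12G_g(M_x,\pi)$ for a positive $g$.

On a single complete vote $v$, this score is uniquely maximized by listing the agents of $v$ along the new numbering. By faithfulness, the new numbering is the original one. Hence $\ell$ is equivalent to $\ell_g$.

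**Step 2: Necessity of (3), and monotonicity.** Call a positive vector *consistent* if maximizing its score (2) on real matrices has winner position $0$. The vector from Step 1 is consistent. Consider any consistent $g$ of length $m-1\ge2$.

First, $(g_2,\dots,g_{m-1})$ is consistent. It defines $f_d$, which has a winner position by Lemma 1. Evaluating on a single complete vote shows that this position is the first.

Next, take $M$ on $m-1$ agents and add an agent $d$ with zero margins. Some optimal ranking has $d$ first, so the optimal score is $\mathrm{Opt}_{(g_2,\dots,g_{m-1})}(M)$. Putting $d$ last can achieve $\mathrm{Opt}_{(g_1,\dots,g_{m-2})}(M)$. This proves (3) for $j=m-1$.

Taking $M=e_{ab}$ gives $g_1\le\max(g_2,\dots,g_{m-1})$. The same inequality applies to each suffix of $g$ of length at least two, since these suffixes are consistent. Hence $g_{m-1}$ is a largest weight.

Finally, $(g_1,\dots,g_{m-2})$ is consistent. Given $M$ on $m-1$ agents with a Condorcet winner, add an agent $z$ who loses to everyone by $N>0$. At position $i$, the pairs involving $z$ contribute

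$$N\Big(i\,g_i-\sum_{k>i}g_k\Big),$$

which is uniquely largest at $i=m-1$. For large $N$, the optimal rankings are thus exactly the optimal rankings for $(g_1,\dots,g_{m-2})$ followed by $z$. The Condorcet winner is unchanged, so it heads each of them.

By induction, every prefix of $g$ is consistent. This gives all of (3). It also shows that every prefix ends in a largest weight, so $g$ is nondecreasing.

**Step 3: Sufficiency.** Let $g$ be admissible, and let a real matrix $M$ have Condorcet winner $c=\pi[j]$ with $j\ge1$. Let $T$ be the set of agents above $c$. Form $\pi'$ by putting $c$ first, then listing $T$ optimally for $(g_2,\dots,g_j)$, and leaving the other agents in place.

The terms $B_k$ with $k>j$ do not change. By (3), the contribution of pairs inside $T$ does not decrease. Each pair consisting of $c$ and a member of $T$ changes from a negative contribution to a positive one. So $\pi$ is not optimal.

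Thus $g$ is consistent and $\ell_g$ is Condorcet-consistent. By Step 2, $g$ is also nondecreasing. □

**Corollary 1 (No top-weighting).** *Suppose that some adjacent swap in a complete vote raises the loss by more than a lower adjacent swap does. Then the loss is not Condorcet-consistent.*

*Proof.* Under $\ell_g$, swapping positions $j-1$ and $j$ costs $g_j$. □

**Corollary 2 (Distances).** *If a Condorcet-consistent loss satisfies $\ell(v,\pi)=\ell(\pi,v)$ on complete rankings, then it is equivalent to a positive multiple of the Kendall-tau distance.*

*Proof.* Let $v$ and $\pi$ agree except at positions $j-1,j,j+1$, where they read $(a,b,c)$ and $(b,c,a)$. Then $\ell_g(v,\pi)=2g_{j+1}$ and $\ell_g(\pi,v)=g_j+g_{j+1}$. By neutrality, $\ell-\ell_g$ is constant on complete votes. So $g_j=g_{j+1}$. □

This settles the question at once for all neutral distances, including weighted footrules and the position-weighted distances of [1, 5, 7, 9].

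Every loss also has a soft version. Given ratings $\theta\in[\theta_{\min},\theta_{\max}]^m$ with $\theta_{\min}<\theta_{\max}$, draw $\pi$ from the Plackett–Luce model with strengths $e^{\theta_a/\tau}$, and set $\tilde L(x,\theta)=\mathbb E\,L(x,\pi)$. In this model, $b$ precedes $a$ with probability $1/(1+e^{(\theta_a-\theta_b)/\tau})$. The construction therefore recovers the sigmoid losses of both standard and weighted SCO.

**Corollary 3 (Soft losses).** *A loss is equivalent to $\ell_g$ with $g$ admissible if and only if the following holds. For every profile with a Condorcet winner and all sufficiently small $\tau$, every global minimizer of $\tilde L$ gives that agent the strictly highest rating.*

*Proof.* Fix a profile. Equally spaced ratings in an optimal order show that $\min_\theta\tilde L\to\min_\pi L$ as $\tau\to0$. So for small $\tau$, every global minimizer of $\tilde L$ puts probability greater than $1/2$ on optimal rankings. If the same agent $a$ heads all of these, then $\theta_a>\theta_b$ for every $b\neq a$.

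For a Condorcet-consistent loss, $a$ is the Condorcet winner. For any other loss, the perturbation in Step 1 gives a profile with a Condorcet winner whose unique optimal ranking is headed by someone else. □

## 5 CHOICE OF WEIGHTS

We next compare admissibility with the simpler requirement that weights be nondecreasing.

**Theorem 2 (Explicit weights).** *Let $g$ be positive and nondecreasing.*

*(i) **Log-concavity.** If the ratios $g_{k+1}/g_k$ are nonincreasing, then $g$ is admissible.*

*(ii) **Few agents.** If $m\le5$, then $g$ is admissible.*

*(iii) **Tightness.** If $m\ge6$ and $g$ begins with $(1,1,25,25,50)$, then $g$ is not admissible.*

*Proof.* **Part (i).** Fix $M$ on $j$ agents, and let $\pi$ be optimal for $(g_1,\dots,g_{j-1})$. Put $P_k=\sum_{i=1}^k g_iB_i$ and $\rho_k=g_{k+1}/g_k\ge1$.

The first $k+1$ agents of $\pi$ are in an order maximizing $P_k$. The average of $P_k$ over all their orders is zero, so $P_k\ge0$. Summation by parts gives

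$$\sum_{k=1}^{j-1}g_{k+1}B_k=\rho_{j-1}P_{j-1}+\sum_{k=1}^{j-2}(\rho_k-\rho_{k+1})P_k\ \ge\ P_{j-1}.$$

The left side is the score of $\pi$ under $(g_2,\dots,g_j)$, which proves (3).

**Part (ii).** We use two facts. First, $h\preceq h'$ implies $(h,s)\preceq(h',s)$, because

$$\mathrm{Opt}_{(h,s)}(M)=\max_z\Big[\mathrm{Opt}_h(M\text{ without }z)+s\sum_aM(a,z)\Big].$$

Second, $(t,\dots,t,s)\preceq(t,\dots,t,s')$ whenever $0<t\le s\le s'$. To see this, note that $\varphi(s)=\mathrm{Opt}_{(t,\dots,t,s)}(M)$ is convex. In a Kemeny-Young optimum the last term $B_j$ is nonnegative, since otherwise moving the last agent to the top would improve the score. Thus $\varphi(s)\ge\varphi(t)$ for $s\ge t$, and convexity makes $\varphi$ nondecreasing there.

The cases $j=2,3,4$ of (3) now follow from

$$(g_1)\preceq(g_2),\qquad (g_1,g_2)\preceq(g_2,g_2)\preceq(g_2,g_3),$$

$$(g_1,g_2,g_3)\preceq(g_2,g_2,g_3)\preceq(g_2,g_2,g_4)\preceq(g_2,g_3,g_4).$$

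**Part (iii).** Divide the weights by $25$ and write $\varepsilon=1/25$. Take five agents $t_1,t_2,t_3,b,c$ with

$$M(t_i,b)=8,\qquad M(b,c)=20,\qquad M(c,t_i)=7,\qquad M(t_i,t_k)=0.$$

Under $(\varepsilon,\varepsilon,1,1)$, the ranking $(t_1,t_2,t_3,b,c)$ scores $24-1=23$. Under $(\varepsilon,1,1,2)$, a ranking scores $\varepsilon B_1+B_2+B_3+2B_4$. The table covers all choices of the last two agents, with $t$ standing for any $t_i$.

| $\pi[3],\pi[4]$ | Largest $B_2$ | $B_3$ | $B_4$ | Largest $B_2+B_3+2B_4$ |
|---|---|---|---|---|
| $b,c$ | 0 | 24 | −1 | 22 |
| $t,c$ | 16 | −8 | −1 | 6 |
| $c,b$ | 0 | −21 | 4 | −13 |
| $t,b$ | 7 | 7 | 4 | 22 |
| $c,t$ | 16 | 6 | −1 | 20 |
| $b,t$ | 7 | −4 | −1 | 1 |
| $t,t$ | 13 | −1 | −1 | 10 |

Since $B_1\le20$, every score is at most $22.8$. So (3) fails at $j=5$. □

**Corollary 4 (Reciprocal Vigna weights).** *For every $m$, the loss $\ell_g$ is Condorcet-consistent when $g_j$ is $\ln(j+e)$, $j+1$, $(j+1)^2$, or $\rho^j$ with $\rho\ge1$.*

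## 6 BEYOND ADDITIVE LOSSES

Example 1 shows that the ordinary winner criterion cannot replace the Condorcet axiom of Young and Levenglick. We now show that it can do so together with the loser criterion, given continuity and faithfulness.

**Theorem 3 (Winners and losers).** *Kemeny-Young is the only neutral, reinforcing, continuous, and faithful social preference function that always ranks a Condorcet winner first and a Condorcet loser last.*

*Proof.* Kemeny-Young is well known to have these properties. Let $F$ have them too.

Following [15], extend $F$ to rational vectors by $f(x)=F(kx+N\mathbf 1)$. Here $\mathbf 1$ contains each complete vote once, and $k,N$ are positive integers that make the argument a profile. Since $F(\mathbf 1)$ contains every ranking, reinforcement makes $f$ well defined and gives (R2). Condition (R1) follows from neutrality and the definition. Continuity gives $f(x+ty)\subseteq f(x)$ for one $t>0$, and adding multiples of $x$ extends this to all smaller $t$. So $f$ is a rule. By Lemma 2, we may treat it as a function of margins.

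**Step 1: An order on positions.** For any rule with $m\ge2$, a winner position $p$, and a loser position $p'$, define

$$E=\{(i,j): i\neq j,\ \pi\in f(e_{\pi[i]\pi[j]})\}.$$

By (R1), this does not depend on $\pi$. We prove by induction that $E$ is a strict linear order with $p$ first and $p'$ last.

Suppose $E$ contains both $(i,j)$ and $(j,i)$. Then $f(e_{ab})\cap f(-e_{ab})$ is nonempty and equals $f(0)$. So every $f(e_{ab})$ contains all rankings, and (R2) makes $f$ constant. This contradicts Lemma 2(ii). Hence $E$ is asymmetric.

Also $(p,p')\in E$. Indeed, $e_{ab}$ can be perturbed so that $a$ is the Condorcet winner and $b$ the Condorcet loser, and (R3) applies. This settles $m=2$.

For $m\ge3$, we check that $p'$ is a loser position of $f_d$. Let $x\in V_d$ have Condorcet loser $z$ within $\mathcal A\setminus\{d\}$, and let $\pi\in f_d(x)$. By Lemma 2(ii) and (R2), a small perturbation within $V_d$ lets us assume $f_d(x)=\{\pi\}$. With $\xi$ as in Lemma 1 and $t>0$ small, $f(x+t\xi)=\{\pi\}$, and $z$ is the Condorcet loser of $x+t\xi$. Thus $\pi[p']=z$.

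By Lemma 1 and induction, $E$ linearly orders the positions other than $p$, with $p'$ last. The same argument applied to the rule $x\mapsto f(-x)$ shows that $E$ linearly orders the positions other than $p'$, with $p$ first. Together with $(p,p')\in E$, this completes the induction.

Return to the extension of $F$. By (R2), listing a single vote $v$ along $E$ gives a member of $f(M_v)=\{v\}$. So $E$ is the usual order, and

$$f(e_{ab})=\{\pi: a\text{ is above }b\text{ in }\pi\}.\tag{5}$$

**Step 2: Adjacent agents.** Let $\pi\in f(M)$ have $a$ immediately above $b$, and suppose $M(a,b)\le0$. Let $\pi'$ be $\pi$ with these two agents swapped. Let $Y$ be the sum of $e_{cd}$ over all pairs with $c$ above $d$ in both rankings. By (5) and (R2), $f(Y)=\{\pi,\pi'\}$, so

$$\pi\in f(M+NY)=f(M)\cap\{\pi,\pi'\}\qquad\text{for }N>0.$$

For large $N$, the matrix $M+NY$ is $M(b,a)e_{ba}$ plus a positive combination of all the summands of $Y$. By (5) and (R2), its image under $f$ is $\{\pi'\}$ if $M(a,b)<0$, and $\{\pi,\pi'\}$ if $M(a,b)=0$.

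Hence $M(a,b)=0$ and $\pi'\in f(M)$. The Young–Levenglick Theorem now shows that $F$ is Kemeny-Young. □

## 7 DISCUSSION

### 7.1 What the Weights Protect

For geometric weights $g_j=\rho^j$, the choice $\rho=1$ is Kemeny-Young. On a fixed profile of complete votes, a large $\rho$ maximizes $(B_{m-1},B_{m-2},\dots)$ lexicographically. Each position, starting from the bottom, then receives a remaining agent of lowest Borda score. Every optimal ranking is therefore an outcome of Baldwin's rule [3]. A similar limiting description of single transferable vote appears in [4]. Bottom-weighting can thus be read as giving priority to the decisions about which agents to eliminate.

Reversing all votes and rankings in Theorem 1 classifies the losses that always rank a Condorcet loser last. Their weights depend on a pair's upper output position and never decrease towards the top. Emphasizing one end of the ranking is compatible with the Condorcet guarantee only at the opposite end.

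### 7.2 Limitations and Future Work

Theorem 1 concerns rules that minimize a loss. For other neutral, reinforcing, continuous rules satisfying the winner criterion, Lemma 2 shows that only margins matter, but we have not classified them. Under faithfulness, the classification would extend to them if the conjecture of [4] holds that these three axioms characterize neutral loss minimizers.

For $m\ge6$, criterion (3) is exact, but we have no closed form for it. Corollary 3 concerns global minima, at a temperature that may depend on the profile. We have run no experiments, and our results do not bear on the convergence advantage that Koivula reports for top-weighted gradients.

## 8 CONCLUSION

The failure of the Condorcet guarantee in weighted SCO cannot be repaired by choosing another top-weighted loss. Every Condorcet-consistent loss counts pairwise disagreements, weights each by its lower output position, and uses weights that never decrease towards the bottom. Criterion (3) identifies exactly which weights work, and many nonconstant ones do. Kemeny-Young becomes the only choice once the loss must be a distance or Condorcet losers must be ranked last.
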